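# Stability of Stochastic Approximation under Weak Lyapunov Conditions: the Exact Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the recursion

$$\theta_{n+1}=\theta_n+\gamma_{n+1}[h(\theta_n)+\xi_{n+1}],$$

driven by Markov state-dependent noise and restarted on adaptive truncation sets. Andrieu, Moulines and Priouret proved its stability and convergence using a $C^1$ Lyapunov function that decreases strictly outside a compact set and has nowhere dense critical values. We remove the strict decrease, the condition on critical values, and differentiability. A Hölder function that does not increase along the mean dynamics and has one suitable compact sublevel set is enough, provided $\sum\gamma_n^r<\infty$ for an explicit exponent $r$. The number of restarts then has a super-exponential tail, and the iterates obey LaSalle's invariance principle. The original theorems are a special case. The stepsize condition is exact: for every non-increasing vanishing sequence that violates it, we construct a system that restarts infinitely often with probability one.

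## 1. Introduction

Consider the search for a zero of a map $h:\Theta\to\mathbb R^d$, with $\Theta\subset\mathbb R^d$ open, when $h$ is observed only with error. Stochastic approximation (SA) uses the iteration

$$\theta_{n+1}=\theta_n+\gamma_{n+1}[h(\theta_n)+\xi_{n+1}],\tag{1}$$

with stepsizes $\{\gamma_n\}$ and noise $\{\xi_n\}$. The classical theory [4], [13] compares (1) with the equation $\dot y=h(y)$, once the iterates are known to stay in a compact set. Chen and Zhu [7] enforced this by restarting the recursion whenever it leaves a set, which is then enlarged. Andrieu, Moulines and Priouret [1, Theorems 6 and 7] analysed such a scheme for Markov state-dependent noise. They assume a $C^1$ Lyapunov function $w$ for which $\mathscr L=\{\langle\nabla w,h\rangle=0\}$ is compact and $w(\mathscr L)$ is nowhere dense.

These hypotheses exclude conserved quantities, unbounded sets of equilibria and nonsmooth Lyapunov functions. The condition on $w(\mathscr L)$, known as the Sard condition, is standard [3], [10], but hard to check when $\mathscr L$ is unknown.

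The closest earlier result is that of Fort, Moulines, Schreck and Vihola [12, Theorem 2.1]. They drop the Sard condition when $\nabla w$ is locally Lipschitz, and keep $\mathscr L$ compact. Andrieu and Vihola [2] allow non-strict decrease for a different algorithm, assuming a bounded Hessian and growth bounds on the ergodicity constants. Both follow the supermartingale approach of [17] and need second-order smoothness of $w$. For nonexpansive maps with martingale noise, Bravo and Cominetti [6] obtain convergence with steps $n^{-a}$, $a>2/3$. The results of [14], [15] permit larger steps, under global asymptotic stability or Euclidean nonexpansiveness. For discontinuous subgradient fields, $w(\theta_n)$ can fail to converge without the Sard condition [16].

We determine exactly which stepsizes make these hypotheses unnecessary. Let $\alpha$ be the Hölder exponent of the solution of the Poisson equation, $\beta$ that of $h$, and $s$ the smoothness of $w$. Define $r$ by

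$$r-1=\begin{cases}(s+\beta-1)\min\left\{\dfrac1{1+\beta},\dfrac\alpha\beta\right\},&1-\beta<s\le1,\\[3mm]\min\left\{\dfrac{\beta}{2+\beta-s},\alpha\right\},&1\le s\le1+\beta.\end{cases}\tag{2}$$

When $s=1+\beta$, the field $h$ need only be continuous.

The first contribution is that $\sum\gamma_n^r<\infty$ gives stability and convergence when $w$ is merely non-increasing along $\dot y=h(y)$ (Theorems 6 and 7). Corollary 8 recovers the theorems of [1] from this.

The second is that the condition is necessary, for every triple $(\alpha,\beta,s)$ and every monotone stepsize sequence (Theorem 10). In particular, the Sard condition can be deleted from [1, Theorem 7] if and only if $\sum\gamma_n^{(1+2\beta)/(1+\beta)}<\infty$ (Theorem 12).

Necessity is meant over the class of all systems satisfying the assumptions. We keep the noise assumptions of [1], so the discontinuous updates and infinite variances allowed in [12] are not covered in general.

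## 2. Deterministic results

Throughout, $h$ is continuous. A *solution* is a curve in $\Theta$ with $\dot y=h(y)$. Solutions exist locally by Peano's theorem, but need not be unique. The letters $C,c$ denote positive constants that may change from line to line.

A *weak Lyapunov function* is a continuous $v:\Theta\to\mathbb R$ that is non-increasing along every solution. For $v\in C^1$ this means $\langle\nabla v,h\rangle\le0$. Let $\mathscr V_s$ be the set of weak Lyapunov functions that are locally $s$-Hölder if $s\le1$, or have a locally $(s-1)$-Hölder gradient if $1<s\le2$.

Fix $\alpha,\beta\in(0,1]$ and $s\in(1-\beta,1+\beta]$, and put

$$b=(1-s)_+,\qquad \nu=\beta-b>0,\qquad m=\max\{2+\nu-s,\ \beta/\alpha\}\ge1.$$

Then (2) reads $r=1+\nu/m$, and $r\le1+\alpha$.

Write $\mathscr W_M=\{w\le M\}$. The assumption of [1] is the following.

**(A1)** There are a $C^1$ function $w\ge0$ and constants $M_0<M_1$ such that, with $\mathscr L=\{\langle\nabla w,h\rangle=0\}$:

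- (i) $\mathscr L\subset\{w<M_0\}$;
- (ii) $\mathscr W_{M_1}$ is compact;
- (iii) $\langle\nabla w,h\rangle<0$ outside $\mathscr L$;
- (iv) $w(\mathscr L)$ is nowhere dense.

We replace it by (A1′), where $\mathscr K_0$ is the compact set from which the algorithm restarts.

**(A1′)**

- (i) Either $s=1+\beta$, or $h$ is locally $\beta$-Hölder.
- (ii) There are $w\in\mathscr V_s$ and $M_1>\max_{\mathscr K_0}w$ such that $\mathscr W_{M_1}$ is compact.

Smoothing a weak Lyapunov function destroys its monotonicity, and the first result measures by how much. Smoothing by inf-convolution is a known device [9], used for contractive SA in [8]. There, strict decrease absorbs the error. Here the error has to be summed along the run.

**Theorem 1.** *Assume (A1′)(i). Let $v\in\mathscr V_s$ and let $\mathscr K\subset\Theta$ be compact. For all small $\delta>0$ there is a smooth function $v_\delta$, defined near $\mathscr K$, such that on $\mathscr K$*

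$$|v_\delta-v|\le C\delta^{s\wedge1},\quad|\nabla v_\delta|\le C\delta^{-b},\quad|\nabla^2v_\delta|\le C\delta^{s-2},\quad\langle\nabla v_\delta,h\rangle\le C\delta^\nu,$$

*with $C$ independent of $\delta$.*

*Proof.* Choose compact sets with $\mathscr K\subset\operatorname{int}\mathscr K'$ and $\mathscr K'\subset\operatorname{int}\mathscr K''$, where $\mathscr K''\subset\Theta$. We first find a Lipschitz function $\tilde v$ on $\mathscr K'$ with $|\tilde v-v|\le C\delta^{s\wedge1}$ and, almost everywhere in the interior,

$$|\nabla\tilde v|\le C\delta^{-b},\qquad\langle\nabla\tilde v,h\rangle\le C\delta^\nu.\tag{3}$$

If $s\ge1$, take $\tilde v=v$. Differentiating along a solution gives $\langle\nabla v,h\rangle\le0$ wherever $v$ is differentiable.

If $s<1$, take

$$\tilde v(\theta)=\min_{y\in\mathscr K''}\{v(y)+\delta^{s-2}|\theta-y|^2\}.$$

A minimizer $y$ satisfies $\delta^{s-2}|\theta-y|^2\le v(\theta)-v(y)\le C|\theta-y|^s$. Hence $|\theta-y|\le C\delta$, the point $y$ is interior to $\mathscr K''$, and $0\le v-\tilde v\le C\delta^s$. At a point of differentiability, $\nabla\tilde v(\theta)=2\delta^{s-2}(\theta-y)$.

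Let $y(t)$ be a solution starting at $y$. Since $v(y(t))\le v(y)$, minimality forces $|\theta-y(t)|\ge|\theta-y|$ for small $t>0$. Thus $\langle\theta-y,h(y)\rangle\le0$, and

$$\langle\nabla\tilde v(\theta),h(\theta)\rangle\le C\delta^{s-1}|h(\theta)-h(y)|\le C\delta^\nu .$$

This proves (3).

Now let $v_\delta=\tilde v*J_\delta$, where $J_\delta$ is a standard mollifier of radius $\delta$. The first two bounds are immediate. The third follows from $\nabla^2v_\delta=\nabla J_\delta*\nabla\tilde v$. When $s>1$, one first subtracts the constant $\nabla v(\theta)$ inside this convolution.

If $s<1+\beta$, replace $h(\theta)$ by $h(y)$ in

$$\langle\nabla v_\delta(\theta),h(\theta)\rangle=\int J_\delta(\theta-y)\langle\nabla\tilde v(y),h(\theta)\rangle\,dy .$$

This costs at most $C\delta^{\beta-b}$, so (3) gives the last bound. If $s=1+\beta$, that bound follows from $|\nabla v_\delta-\nabla v|\le C\delta^\beta$. ∎

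The next lemma links (A1) to (A1′).

**Lemma 2.** *Let $w\in C^1$ and $a<a'$. Suppose that $\mathscr W_{a'}$ is compact and that $\langle\nabla w,h\rangle<0$ on $S=\{a\le w\le a'\}$. Then there is $v\in\mathscr V_2$ equal to $0$ on $\{w\le a\}$ and to $1$ on $\{w\ge a'\}$.*

*Proof.* Put $l=a'-a$. As $S$ is compact, mollification gives a smooth $\tilde w$ near $S$ with $|\tilde w-w|<l/4$ and $\langle\nabla\tilde w,h\rangle<0$ on $S$. Let $\psi$ be smooth and non-decreasing, equal to $0$ below $a+l/3$ and to $1$ above $a'-l/3$. Take $v=\psi(\tilde w)$ on $S$, extended by $0$ and $1$. It is locally constant near $\{w=a\}$ and $\{w=a'\}$, hence smooth, and $\langle\nabla v,h\rangle\le0$. ∎

We also need the classical ODE argument [13], [3].

**Proposition 3.** *Let $\theta_k=\theta_{k-1}+\rho_k[h(\theta_{k-1})+\xi_k]$ stay in a compact subset of $\Theta$. Suppose that $0<\rho_k\to0$, $\sum\rho_k=\infty$, and $\sum\rho_k\xi_k$ converges. Then the set $\Omega$ of limit points is compact and connected, and each of its points lies on a solution $\mathbb R\to\Omega$.*

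*Proof.* The increments tend to zero, so $\Omega$ is connected. Interpolate the sequence linearly on the time scale $\sum\rho_k$. Uniformly for bounded $u$,

$$\theta(t+u)=\theta(t)+\int_0^uh(\theta(t+u'))\,du'+o(1)\qquad(t\to\infty).$$

Apply the Arzelà–Ascoli theorem along times at which $\theta(t)$ tends to the given point. ∎

## 3. Markov state-dependent noise

The algorithm is that of [1]. We describe a single run first, then the restarts.

### 3.1. Non-homogeneous chain

Let $\{P_\theta\}$ be a measurable family of Markov kernels on $\mathsf X$, and let $H:\Theta\times\mathsf X\to\mathbb R^d$ be measurable.

**(A2)** Each $P_\theta$ has a unique invariant law $\pi_\theta$, the function $H(\theta,\cdot)$ is $\pi_\theta$-integrable, and $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$.

Given non-increasing steps $\{\rho_k\}$, the chain evolves, as long as it is in $\Theta$, by

$$X_k\sim P_{\theta_{k-1}}(X_{k-1},\cdot),\qquad\theta_k=\theta_{k-1}+\rho_kH(\theta_{k-1},X_k).\tag{4}$$

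Its natural filtration is $\{\mathscr F_k\}$, and $\xi_k=H(\theta_{k-1},X_k)-h(\theta_{k-1})$.

Fix positive non-increasing sequences $\{\gamma_k\}_{k\ge1}$ and $\{\varepsilon_k\}_{k\ge1}$. Let $\mathbb P^q_{x,\theta}$ be the law of (4) started at $(x,\theta)$ with *offset* $q$, meaning $\rho_k=\gamma_{q+k}$. For compact $\mathscr K\subset\Theta$, put

$$\tau(\mathscr K)=\inf\{k\ge1:\ \theta_k\notin\mathscr K\ \text{ or }\ |\theta_k-\theta_{k-1}|>\varepsilon_{q+k}\}.$$

### 3.2. Restarted chain

Take compact sets $\mathscr K_i\subset\operatorname{int}\mathscr K_{i+1}$ with union $\Theta$. Take also a set $\mathsf K\subset\mathsf X$, a measurable map $\Phi:\mathsf X\times\mathbb R^d\to\mathsf K\times\mathscr K_0$, and an integer-valued function $\phi$ with $\phi(k)>-k$.

Run number $i\ge0$ starts from the image under $\Phi$ of the current state. It follows (4) with offset $q_i$ for $\tau=\tau(\mathscr K_i)$ steps, the first increment being measured from the reset point. The offsets are

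$$q_0=0,\qquad q_{i+1}=q_i+\tau-1+\phi(\tau-1),$$

so that $q_i\ge i$. If $\phi\equiv1$, the $n$th iteration overall uses $\gamma_n$.

Let $\bar{\mathbb P}_{x,\theta}$ be the law of the resulting process, $T_n$ the time of the $n$th restart, and $\kappa$ the total number of restarts.

## 4. Bound on $\bar{\mathbb P}_{x,\theta}(T_n<\infty)$

As in [1, Proposition 3], stability reduces to an estimate for one run.

**Proposition 4.** *Let $\mathscr K$ be compact with $\mathscr K_0\subset\mathscr K\subset\mathscr K_{i_0}$. For all $(x,\theta)$ and $n>i_0$,*

$$\bar{\mathbb P}_{x,\theta}(T_n<\infty)\le\prod_{i=i_0}^{n-1}\ \sup_{q\ge i}\ \sup_{(x',\theta')\in\mathsf K\times\mathscr K_0}\mathbb P^q_{x',\theta'}(\tau(\mathscr K)<\infty).$$

*Proof.* Run $i$ starts in $\mathsf K\times\mathscr K_0$ with offset at least $i$. For $i\ge i_0$ we have $\tau(\mathscr K)\le\tau(\mathscr K_i)$. Condition successively at $T_{n-1},\dots,T_{i_0}$. ∎

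## 5. Control of the fluctuations

The following noise assumption is that of [1]. Write $G_\theta=P_\theta g_\theta$ and $W_k=W(X_k)$.

**(A3)** The Poisson equation $g_\theta-G_\theta=H(\theta,\cdot)-h(\theta)$ has a solution for each $\theta$. There are $W:\mathsf X\to[1,\infty]$ and $p\ge2$ such that the following hold for every compact $\mathscr K\subset\Theta$, with $\sigma$ the exit time from $\mathscr K$.

- (i) For $\theta,\theta'\in\mathscr K$,
$$|H(\theta,\cdot)|+|g_\theta|+|G_\theta|\le CW,\qquad|g_\theta-g_{\theta'}|+|G_\theta-G_{\theta'}|\le C|\theta-\theta'|^\alpha W.$$
- (ii) $\mathbb E[W_k^p1_{\{\sigma\ge k\}}]\le C_kW^p(x)$.
- (iii) For some $\bar\varepsilon>0$, $\mathbb E[W_k^p1_{\{\sigma\wedge\bar\sigma\ge k\}}]\le CW^p(x)$, where $\bar\sigma$ is the first time an increment exceeds $\bar\varepsilon$ in norm.

The constants in (ii) and (iii) are uniform over the steps in (4) and the starting points $(x,\theta)\in\mathsf X\times\mathscr K$.

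Our stepsize assumption is:

**(A4′)** $\sum\gamma_k=\infty$, $\varepsilon_k\to0$, and $\Lambda_0<\infty$, where

$$\Lambda_q=\sum_{k>q}\{\gamma_k^r+(\gamma_k/\varepsilon_k)^p\}.$$

Assumption (A4) of [1] requires $\sum\{\gamma_k^2+\gamma_k\varepsilon_k^\alpha+(\gamma_k/\varepsilon_k)^p\}<\infty$ in place of $\Lambda_0<\infty$. This forces $\gamma_k\le\varepsilon_k$ eventually, so (A4) implies (A4′) with $r=1+\alpha$.

The next proof uses the Poisson decomposition of [4], applied to a test function whose smoothing scale shrinks with the stepsize.

**Proposition 5.** *Assume (A1′)(i), (A2), (A3) and (A4′). Let $v\in\mathscr V_s$, $t>0$, and $\tau=\tau(\mathscr K)$ with $\mathscr K$ compact. There are $C$ and $\bar q$ such that, for $q\ge\bar q$, $\theta\in\mathscr K$ and $W(x)<\infty$:*

1. $\mathbb P^q_{x,\theta}(\tau<\infty,\ |\theta_\tau-\theta_{\tau-1}|>\varepsilon_{q+\tau})\le C\Lambda_qW^p(x)$.
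2. $\mathbb P^q_{x,\theta}(\sup_{n<\tau}v(\theta_n)>v(\theta)+t)\le C\Lambda_qW^2(x)$.
3. *Almost surely on $\{\tau=\infty\}$, both $v(\theta_n)$ and $\sum_{k\le n}\rho_k\xi_k$ converge.*

*Proof.* For large $q$ we have $\tau\le\sigma\wedge\bar\sigma$. Hence (A3)(iii) and Jensen's inequality give

$$\mathbb E[W_k^l1_{\{\tau\ge k\}}]\le CW^l(x),\qquad1\le l\le p.\tag{5}$$

Also $|\theta_k-\theta_{k-1}|\le C\rho_kW_k$ for $k\le\tau$. Part 1 follows from Markov's inequality and a union bound.

*Choice of scale.* Apply Theorem 1 on a compact neighbourhood of $\mathscr K$. For large $q$ this neighbourhood contains all segments $[\theta_{k-1},\theta_k]$ with $k<\tau$. Let $\delta_k$ be the power of $2$ in $[\rho_k^{1/m},2\rho_k^{1/m})$, and set

$$v_k=v_{\delta_k},\qquad u_k=\rho_k\nabla v_k(\theta_{k-1}),\qquad a_k=\rho_k\delta_k^{-b}.$$

Then $|u_k|\le Ca_k$. Since $m+s-2\ge\nu$, $m\alpha-b\ge\nu$ and $2b\le2-s$,

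$$\rho_k\delta_k^\nu+\rho_k^2\delta_k^{s-2}+a_k\rho_k^\alpha+a_k^2\le C\rho_k^r.\tag{6}$$

Taylor's formula therefore gives, for $1\le k<\tau$,

$$v_k(\theta_k)-v_k(\theta_{k-1})\le\langle u_k,\xi_k\rangle+C\rho_k^rW_k^2.\tag{7}$$

*The noise term.* Put $Y_k=\langle u_{k+1},G_{\theta_k}(X_k)\rangle$. For $1\le k<\tau$, the Poisson equation yields

$$\langle u_k,\xi_k\rangle+Y_k-Y_{k-1}=Z_k+R_k,\tag{8}$$

where

$$Z_k=1_{\{\tau\ge k\}}\langle u_k,g_{\theta_{k-1}}(X_k)-G_{\theta_{k-1}}(X_{k-1})\rangle,$$

$$R_k=\langle u_{k+1}-u_k,G_{\theta_k}(X_k)\rangle+\langle u_k,G_{\theta_k}(X_k)-G_{\theta_{k-1}}(X_k)\rangle.$$

The $Z_k$, $k\ge1$, are martingale differences with $\mathbb EZ_k^2\le Ca_k^2W^2(x)$. The second term of $R_k$ is at most $Ca_k\rho_k^\alpha W_k^2$ in absolute value.

For the first term, let $c_k=(\rho_k-\rho_{k+1})\delta_k^{-b}$ if $\delta_{k+1}=\delta_k$, and $c_k=\delta_k^{m-b}$ otherwise. In both cases

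$$|u_{k+1}-u_k|\le Cc_k+C\rho_k^2\delta_k^{s-2}W_k.$$

The $c_k$ with $\delta_k=2^{-j}$ sum to at most $2\cdot2^{-j(m-b)}$. As $m>b$, we get $\sum c_k\le Ca_1$. Similarly, the numbers $o_k=\sup_{\mathscr K}|v_{k+1}-v_k|$ vanish unless the scale changes, so $\sum o_k\le C\delta_1^{s\wedge1}$.

*Summation.* Let $U_k=v_{k+1}(\theta_k)+Y_k$. By (6)–(8), for $1\le k<\tau$,

$$U_k-U_{k-1}\le Z_k+C\rho_k^rW_k^2+Cc_kW_k+o_k.\tag{9}$$

For $0\le k<\tau$ we also have

$$|U_k-v(\theta_k)|\le C\delta_{k+1}^{s\wedge1}+Ca_{k+1}W_k.\tag{10}$$

Consequently $\sup_{n<\tau}v(\theta_n)-v(\theta)\le C(\delta_1^{s\wedge1}+E_1+E_2)$, with

$$E_1=\sum_{1\le k<\tau}\rho_k^rW_k^2,\qquad E_2=\sup_n\Big|\sum_{k\le n}Z_k\Big|+\sum_{1\le k<\tau}c_kW_k+\Big(\sum_{0\le k<\tau}a_{k+1}^2W_k^2\Big)^{1/2}.$$

The inequalities of Doob and Minkowski, with (5) and (6), give $\mathbb EE_1+\mathbb EE_2^2\le C\Lambda_qW^2(x)$. For large $q$ the deterministic term is below $t/2$, and part 2 follows.

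On $\{\tau=\infty\}$ the right side of (9) is almost surely the general term of a convergent series. So $U_n$ is the sum of a convergent sequence and a non-increasing one. The right side of (10) tends to zero, and $v$ is bounded on $\mathscr K$. Hence $U_n$ and $v(\theta_n)$ converge.

Finally, use (8) with $u_k$ equal to $\rho_k$ times a fixed unit vector. Then

$$|R_k|\le C(\rho_k-\rho_{k+1})W_k+C\rho_k^{1+\alpha}W_k^2.$$

Since $r\le1+\alpha\le2$, (5) shows that $\sum R_k$ and $\sum Z_k$ converge and $Y_k\to0$ on $\{\tau=\infty\}$. Thus $\sum\rho_k\xi_k$ converges. ∎

We can now prove the main results.

**Theorem 6.** *Assume (A1′), (A2), (A3), (A4′) and $\sup_{\mathsf K}W<\infty$. There are $C$ and $i_0$ such that, for all $(x,\theta)$ and $n>i_0$,*

$$\bar{\mathbb P}_{x,\theta}(\kappa\ge n)\le\prod_{i=i_0}^{n-1}(C\Lambda_i).$$

*Since $\Lambda_i\to0$, this tail is smaller than any exponential, and $\kappa<\infty$ almost surely.*

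*Proof.* Take $\mathscr K=\mathscr W_{M_1}$ and $\max_{\mathscr K_0}w<M<M_1$. The compact set $\mathscr W_M$ is at positive distance from $\mathbb R^d\setminus\mathscr K$. For large $q$, the event $\{\tau(\mathscr K)<\infty\}$ therefore requires either a last increment larger than $\varepsilon_{q+\tau}$, or $w(\theta_{\tau-1})>M$. By Proposition 5, its probability is at most $C\Lambda_q$, uniformly on $\mathsf K\times\mathscr K_0$. Apply Proposition 4 with $i_0$ large. ∎

**Theorem 7.** *Under the assumptions of Theorem 6, for every $(x,\theta)$ the following hold $\bar{\mathbb P}_{x,\theta}$-almost surely.*

1. *The iterates eventually stay in a compact subset of $\Theta$. Their limit set $\Omega$ is connected and is a union of solutions defined on $\mathbb R$.*
2. *The sequence $v(\theta_n)$ converges for all $v\in\mathscr V_s$ simultaneously.*
3. *For every $v\in\mathscr V_s\cap C^1$, $\operatorname{dist}(\theta_n,\{\langle\nabla v,h\rangle=0\})\to0$.*

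*Proof.* By Theorem 6, some run never ends. Fix $v$, a run index $i$ and an offset $q$. Choose $l$ such that Proposition 5 applies to $\mathscr K_i$ with offset $q+l$. By (A3)(ii), $W_l<\infty$ almost surely on $\{\tau(\mathscr K_i)>l\}$. The Markov property at time $l$ shows that $v(\theta_n)$ and the noise series converge almost surely if this run never ends.

There are countably many pairs $(i,q)$, so Proposition 3 gives part 1. The set $\mathscr V_s$ is separable for locally uniform convergence, which gives part 2. For part 3, $v$ is constant on $\Omega$. Differentiating along solutions in $\Omega$ gives $\langle\nabla v,h\rangle=0$ there. ∎

These statements contain Theorems 6 and 7 of [1], with no extra regularity of $h$ or $w$.

**Corollary 8.** *Assume (A1)(i)–(iii), (A2), (A3), $\mathscr K_0\subset\mathscr W_{M_0}$, $\sup_{\mathsf K}W<\infty$, and (A4′) with $r=1+\alpha$. Then the bound of Theorem 6 holds. If (A1)(iv) also holds, then $\operatorname{dist}(\theta_n,\mathscr L)\to0$ almost surely.*

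*Proof.* Take $s=2$ and $\beta=1$, so that $r=1+\alpha$ and (A1′)(i) is automatic. Lemma 2 on $[M_0,M_1]$ gives $v\in\mathscr V_2$ that vanishes on $\mathscr K_0$ and has $\{v\le1/2\}$ compact. So Theorems 6 and 7 apply.

A maximizer of $w$ on $\Omega$ lies on a solution $\mathbb R\to\Omega$, hence belongs to $\mathscr L$. Thus $w<M_0$ on $\Omega$. If the interval $w(\Omega)$ were not a point, (A1)(iv) would give a nondegenerate subinterval $[a,a']$ disjoint from $w(\mathscr L)$. Lemma 2 would then give an element of $\mathscr V_2$ that is not constant on $\Omega$, contradicting Theorem 7. So $w$ is constant on $\Omega$, and $\Omega\subset\mathscr L$. ∎

For $s=1$, no Lyapunov function has to be exhibited. Define

$$\Delta(\theta,\theta')=\inf\int_0^T|\dot y-h(y)|\,dt,$$

where the infimum is over $T\ge0$ and absolutely continuous paths in $\Theta$ from $\theta$ to $\theta'$. The link between such costs and Lipschitz Lyapunov functions comes from integral stability [18] and strong chain recurrence [11], [5].

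**Corollary 9.** *For $s=1$, Theorems 6 and 7 remain true if (A1′)(ii) is replaced by the following: for some $t>0$, the set $\{\inf_{\theta\in\mathscr K_0}\Delta(\theta,\cdot)<t\}$ has compact closure in $\Theta$. Moreover, $\Delta=0$ on $\Omega\times\Omega$ almost surely.*

*Proof.* Appending a solution to a path costs nothing. Appending a short segment, traversed ever faster, costs its length in the limit. Hence $w=t\wedge\inf_{\theta\in\mathscr K_0}\Delta(\theta,\cdot)$ belongs to $\mathscr V_1$, and it satisfies (A1′)(ii) with $M_1=t/2$. Likewise $1\wedge\Delta(\theta,\cdot)$ belongs to $\mathscr V_1$ and vanishes at $\theta$. Apply part 2 of Theorem 7 with $\theta\in\Omega$. ∎

## 6. Necessity of the stepsize condition

**Theorem 10.** *Let $\alpha,\beta\in(0,1]$ and $s\in(1-\beta,1+\beta]$. Let $\gamma_n$ be positive and non-increasing, with $\gamma_n\to0$ and $\sum\gamma_n^r=\infty$. There is a system satisfying (A1′), (A2) and (A3), with $W\equiv1$ and $h$ locally $\beta$-Hölder, together with a restart rule and an initial state, such that $\kappa=\infty$ almost surely. This holds for every choice of $\{\varepsilon_n\}$ and $\{\mathscr K_i\}_{i\ge1}$. When $s=1$, one can take $w\in C^1$.*

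We take $\phi\equiv1$ and index iterations globally. In each example all sublevel sets of $w$ are compact. It suffices to show that the unstopped recursion, begun at any restart, almost surely leaves every compact set.

Given $Q\ge2$ and $\varrho\in(0,1]$, let $j(n)$ be the largest $j\ge0$ with $\gamma_n\le\varrho Q^{-jm}$, or $0$ if there is none. Put $\delta_n=Q^{-j(n)}$. Then

$$\varrho(\delta_n/Q)^m<\gamma_n\le\varrho\delta_n^m\ \text{ for large }n,\qquad\sum\gamma_n\delta_n^\nu=\infty.\tag{11}$$

In one-step estimates, $n$ is large and we write $\gamma,\delta,j$ for $\gamma_n,\delta_n,j(n)$. The $\eta_n$ are independent uniform signs.

**Lemma 11.** *Let $V_j$ be functions with $\sum_j\sup|V_{j+1}-V_j|<\infty$, and put $D_n=V_{j(n)}(\theta_n)-V_{j(n)}(\theta_{n-1})$. Suppose that, for large $n$,*

$$\mathbb E[D_n\mid\mathscr F_{n-1}]\ge a_n-\bar a_n,\qquad\operatorname{Var}(D_n\mid\mathscr F_{n-1})\le Ca_n,$$

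*where $\bar a_n\ge0$, and the $a_n\ge0$ are deterministic with $\sum a_n=\infty$. Then $V_0(\theta_n)+\sum_{k\le n}\bar a_k\to\infty$ almost surely.*

*Proof.* Telescoping gives $\sum_{k\le n}D_k=V_0(\theta_n)+O(1)$. With $A_n=1+\sum_{k\le n}a_k$, we have $\sum a_n/A_n^2<\infty$. By martingale convergence and Kronecker's lemma, the martingale part of $\sum_{k\le n} D_k$ is $o(A_n)$. ∎

### 6.1. The case $s\ge1$, $m=\beta/\alpha$

Here $r=1+\alpha$. Let $\Theta=\mathbb R$, $\mathsf X=\mathbb R\times[-2,2]$ and $B(u)=(|u|\wedge1)^\alpha/4$. For a function $h$ with $0\le h\le1/4$, define

$$H(\theta,(y,\zeta))=h(\theta)+\zeta,\qquad P_\theta((y,\zeta),\cdot)=\text{law of }(\theta,\ \eta_1+B(\theta-y)).\tag{12}$$

After two steps of $P_\theta$ the law is that of $(\theta,\eta_1)$, so (A2) holds. Assumption (A3) holds with $g_\theta(y,\zeta)=\zeta+B(\theta-y)$ and $G_\theta(y,\zeta)=B(\theta-y)$.

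Every increment satisfies $|\theta_n-\theta_{n-1}|\ge\gamma_n/2$. From the second step of a run onwards, therefore,

$$\theta_n=\theta_{n-1}+\gamma_n[h(\theta_{n-1})+B_n+\eta_n],\qquad B_n=B(\theta_{n-1}-\theta_{n-2})\ge c\gamma_n^\alpha.\tag{13}$$

Take $h=0$ and $w=\theta^2$. Lemma 11 with $V_j(\theta)=\theta$ and $a_n=c\gamma_n^{1+\alpha}$ gives $\theta_n\to\infty$.

### 6.2. The case $s=1$, $m=1+\beta$

Here and in Section 6.4, $H(\theta,x)=h(\theta)+x$, and $P_\theta(x,\cdot)$ is a centred law on a fixed bounded set that does not depend on $x$. Then (A2) and (A3) hold for every $\alpha$, with $g_\theta(x)=x$ and $G_\theta=0$.

Take $Q=2$ and $\varrho=1$. Put

$$l_j=\Big(1+\sum_{n:\,j(n)\le j}\gamma_n\delta_n^\beta\Big)^{-1/2},\qquad\omega(y)=\sum_{j\ge0}(l_j-l_{j+1})\min(2^jy,1)\quad(y\ge0).$$

The function $\omega$ is continuous, concave, non-decreasing and at most $1$. It vanishes only at $0$, and $\omega(2^{-j})\ge l_j$. A divergent positive series remains divergent when each term is divided by one plus the partial sum. Hence

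$$\sum\gamma_n\delta_n^\beta\,\omega(\delta_n)^2=\infty.\tag{14}$$

Let $F(y)=|y|^\beta\omega(|y|)$ and $I(y)=\int_0^{|y|}\omega$. By concavity, $\omega(y)-\omega(y')\le(y-y')/y$ for $0\le y'<y$, so $F$ is $\beta$-Hölder. On $\mathbb R^2$, take

$$h(z,y)=(F(y),\,-\operatorname{sgn}(y)|y|^\beta),\qquad w=\sqrt{1+z^2}+I(y),$$

with noise $(0,\eta_n)$. Then $w\in C^1$ and $\langle\nabla w,h\rangle\le F-F=0$. We claim that

$$\sum\gamma_nF(y_{n-1})=\infty\quad\text{almost surely},\tag{15}$$

which means that $z_n\to\infty$.

Let $\psi$ be smooth and supported in $[-2,2]$, with $\psi(u)=u^2$ on $[-1,1]$. Set $V_j=\omega(2^{-j})2^{-j}\psi(2^jy)$ and

$$a_n=\omega(\delta)\gamma^2/(2\delta)\asymp\omega(\delta)\gamma\delta^\beta.$$

There are three ranges for $y=y_{n-1}$.

- If $|y|\le\delta/8$, then $|y_n|\le\delta$. By (11), the conditional mean of $y_n^2-y^2$ is at least $\gamma^2-2\gamma|y|^{1+\beta}\ge\gamma^2/2$. So $\mathbb E[D_n\mid\mathscr F_{n-1}]\ge a_n$.
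- If $\delta/8<|y|\le4\delta$, Taylor's formula gives $|\mathbb E[D_n\mid\mathscr F_{n-1}]|\le Ca_n$.
- If $|y|>4\delta$, then $|y_n|\ge|y|(1-\gamma\delta^{\beta-1})-\gamma>2\delta$, so $D_n=0$.

The conditional variance is at most $C\omega(\delta)^2\gamma^2\le Ca_n$. Since $V_0$ is bounded, (14) and Lemma 11 give $\sum a_n1_{\{|y_{n-1}|>\delta_n/8\}}=\infty$. On each of these events $\gamma_nF(y_{n-1})\ge ca_n$, by concavity of $\omega$. This proves (15).

### 6.3. The case $s<1$

We use a flow that stops on a Cantor set, a familiar example in the study of chain recurrence. Let $Q=2^{1/s}>2$ and $\mathscr C_0=[0,1]+2\mathbb Z$. Obtain $\mathscr C_{j+1}$ by keeping the two end pieces, of length $Q^{-j-1}$, of each interval of $\mathscr C_j$. Put $\mathscr C=\bigcap\mathscr C_j$. Use the system (12) with $h=\operatorname{dist}(\cdot,\mathscr C)^\beta/4$.

Let $S$ be the Cantor staircase with $S(0)=0$, which rises by $2^{-j}$ over each interval of $\mathscr C_j$. It is locally $s$-Hölder. If $S$ varied along a solution, that solution would cross a whole interval of some $\mathscr C_j$. Crossing the gaps of that interval takes time at least $c\sum_{i>j}2^{i-j}Q^{-i(1-\beta)}$, which is infinite because $s>1-\beta$. Hence $w=|S|$ satisfies (A1′).

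*Test functions.* Put $\mu=\min(Q-2,1)/3$, and let $\mathscr U_j$ be the closed $\mu Q^{-j}$-neighbourhood of $\mathscr C_j$. Each component of $\mathscr U_j$ contains exactly one interval of $\mathscr C_j$. Fix a Lipschitz $\psi\ge0$ supported in $[-\mu,1+\mu]$, with $\psi'=1$ on $[-\mu/2,1+\mu/2]$. With $\delta=Q^{-j}$, define

$$f_j(x)=\delta^\nu\,\frac{1+\sum_a\psi((x-a)/\delta)}{\max\{\operatorname{dist}(x,\mathscr C_j),\mu\delta\}^\beta},\qquad I_j=\int_0^2f_j,\qquad V_j(x)=\frac1{I_j}\int_0^xf_j,$$

where $a$ ranges over the left endpoints of the intervals of $\mathscr C_j$. The function $\log f_j$ is $(C/\delta)$-Lipschitz. Also $f_j\le C\delta^{s-1}$ everywhere, and $f_j\ge c\delta^{s-1}$ on $\mathscr U_j$.

The set $\{\operatorname{dist}(\cdot,\mathscr C)\le t\}$ has measure at most $Ct^{1-s}$ per period. Summing over dyadic ranges of $t$ gives

$$\int_{[0,2]\setminus\mathscr U_i}f_j\le CQ^{-\nu(j-i)},\qquad i\le j.$$

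Taking $i=j$ and using $2^j\delta^s=1$ shows that $I_j\asymp1$. By translation, all components of $\mathscr U_i$ carry the same $f_j$-mass. Therefore

$$\sup|V_j-S|\le C(2^{-i}+Q^{-\nu(j-i)}).$$

The choice $i=\lfloor j/2\rfloor$ gives the summability required in Lemma 11.

*Drift.* Let $x=\theta_{n-1}$ and $x'=x+\gamma(h(x)+B_n)$. By (13),

$$I_j\,\mathbb E[D_n\mid\mathscr F_{n-1}]=\int_x^{x'}f_j+\frac12\int_0^\gamma[f_j(x'+u)-f_j(x'-u)]\,du.\tag{16}$$

Note that $\gamma\le\varrho\delta^{1+\beta}=o(\delta)$.

Suppose first that $\operatorname{dist}(x,\mathscr C_j)\le\mu\delta/4$. Then $f_j'=\mu^{-\beta}\delta^{s-2}$ on the whole range of integration, so (16) is at least $c(\gamma^{1+\alpha}\delta^{s-1}+\gamma^2\delta^{s-2})$. This is at least $c\gamma\delta^\nu$, because $m$ equals $\beta/\alpha$ or $1+\beta$.

Otherwise $h(x)\ge c\delta^\beta$ and $h(x)f_j(x)\ge c\delta^\nu$. Now (16) is at least $\gamma f_j(x)[h(x)/2-C\varrho\delta^\beta]$, with constants independent of $\varrho$. For small $\varrho$ this is again at least $c\gamma\delta^\nu$.

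The conditional variance is at most $C\gamma^2\delta^{2s-2}\le C\gamma\delta^\nu$. Lemma 11 gives $\theta_n\to\infty$.

### 6.4. The case $s>1$, $m=2+\beta-s$

In this example the noise variance is correlated with small oscillations of a conserved quantity. A deterministic clock selects the scale of the oscillations. Take $Q=2$ and $\varrho$ small.

*The clock.* Put $S_n=\sum_{k\le n}\gamma_k$ and $L_i=\sum_{n:\,j(n)<i}\gamma_n$. Define

$$\ell(S)=\sum_{i\ge1}\frac{2^{-i}}{1+e^{S-L_i}},\qquad\ell_n=\ell(S_n),\qquad E_n=\sum_{i\ge1}2^{-i}e^{-|S_{n-1}-L_i|}.$$

We have $S_{n-1}<L_i$ exactly when $i>j(n)$. This gives the first bound below. The second follows from subadditivity of $x^\beta$ and comparison with an integral:

$$|\ell_{n-1}-\delta_n|\le E_n,\qquad\sum_n\gamma_nE_n^\beta\le C\sum_i2^{-i\beta}<\infty.\tag{17}$$

The sequence $\ell_n\in(0,1)$ decreases strictly to $0$. Set $k(\ell_{n-1})=(\ell_{n-1}-\ell_n)/\gamma_n$. Since $|\ell''|\le-\ell'\le\ell$, these values tend to $0$ and

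$$|k(\ell_n)-k(\ell_{n-1})|\le(e^{2\gamma_n}-1)k(\ell_{n-1})\le C(\ell_{n-1}-\ell_n).$$

So $k$ extends to a nonnegative Lipschitz function on $\mathbb R$ that vanishes on $(-\infty,0]$.

*The field.* Let $\Theta=(\mathbb C\setminus\{0\})\times\mathbb R^3$, with coordinates $(Re^{it},y,z,\ell)$. Let $\zeta$ be smooth, compactly supported in $(3/4,3/2)$, and equal to $1$ on $[7/8,9/8]$. With $N_j=\lceil2^{j(s-\beta)}\rceil\le2^j$, put

$$u(t,y,\ell)=\sum_{j\ge0}2^{-js}\zeta(2^j\ell)\cos(N_jt+2^jy),$$

$$h=\big(iRe^{it},\ 0,\ -\partial_tu+k(\ell)\partial_\ell u,\ -k(\ell)\big).$$

The summands of $u$ have disjoint supports. For $0<a\le1$, a sum of disjointly supported terms of size $O(2^{-ja})$ and Lipschitz constant $O(2^{j(1-a)})$ is $a$-Hölder. Indeed, the terms are uniformly $a$-Hölder, and at most two contribute to any difference.

It follows that $\nabla u$ is $(s-1)$-Hölder. Since $k(\ell)\le C|\ell|$, it also follows that $h$ is locally $\beta$-Hölder, with $z$-component at most $C|\ell|^\beta$ in absolute value. The quantities $z+u$, $y$ and $R$ are conserved along solutions. Thus (A1′) holds with

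$$w=(z+u)^2+y^2+\ell^2+(\log R)^2.$$

Start at $(1,0,0,\ell_0)$. Let $\Phi$ reset the first three coordinates to $(1,0,0)$ and project $\ell$ onto $[0,1]$. There will be no noise in $\ell$, so the clock reads $\ell_{n-1}$ before iteration $n$, whatever restarts have occurred.

*The noise.* Call $n$ *good* if $\gamma_n\le\varrho$ and $E_n\le\delta_n/8$. By (11) and (17), $\sum_{n\text{ good}}\gamma_n\delta_n^\beta=\infty$. For good $n$, write

$$\lambda=\gamma N_j\le2\varrho,\qquad\chi=N_jt+y/\delta,\qquad A(\chi)=(1-\cos\chi)/16.$$

On $\{\ell=\ell_{n-1}\}$ with $n$ good, let the noise be $\eta_n\delta\sqrt{\lambda A(\chi)}/\gamma$ in the $y$ direction. Elsewhere let it be zero. Its law depends on $\theta$ only, and its square is at most $C\delta^m/\gamma\le C$.

At a good step, $\zeta(2^j\ell)=1$ and $\partial_\ell u=0$. The increments of $z$ and $\chi$ are therefore

$$\delta^s\lambda\sin\chi\qquad\text{and}\qquad N_j\arctan\gamma+\eta_n\sqrt{\lambda A(\chi)}.$$

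Take $V_j=z+2^{-js}\psi(N_jt+2^jy)$, where $\psi(\chi)=\cos\chi+(\sin\chi-\tfrac14\sin2\chi)/32$. A direct computation gives

$$\sin\chi+\psi'+\tfrac12A\psi''=\frac1{64}+\frac{(1-\cos\chi)(\sin2\chi-\sin\chi)}{1024}\ge\frac3{256}.$$

By Taylor's formula, for small $\varrho$,

$$\mathbb E[D_n\mid\mathscr F_{n-1}]\ge\delta^s\lambda\big(3/256-C\sqrt\lambda\big)\ge c\gamma\delta^\beta.$$

The conditional variance is at most $C\delta^{2s}\lambda\le C\gamma\delta^\beta$.

At the other steps there is no noise, and for large $n$ we have $|D_n|\le C\gamma(\ell_{n-1}^\beta+\delta^\beta)\le C\gamma E_n^\beta$. This is summable by (17). Lemma 11 gives $z_n\to\infty$.

The four cases exhaust all $(\alpha,\beta,s)$, and Theorem 10 is proved. ∎

### 6.5. The Sard condition

Convergence can fail even when stability holds. In the next statement, "$0$-Hölder" means continuous.

**Theorem 12.** *Let $\beta\in[0,1]$, and let $\gamma,\varepsilon$ satisfy (A4′) with $r=1+\alpha$. The following are equivalent.*

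1. $\sum\gamma_n^{(1+2\beta)/(1+\beta)}<\infty$.
2. *$\operatorname{dist}(\theta_n,\mathscr L)\to0$ almost surely for every system with $h$ locally $\beta$-Hölder that satisfies (A1)(i)–(iii), (A2), (A3), $\mathscr K_0\subset\mathscr W_{M_0}$ and $\sup_{\mathsf K}W<\infty$.*

*Proof.* If statement 1 holds, then $\beta>0$, and Theorem 7 applies with $s=1$.

Suppose that it fails and $\beta>0$. Take $y_n$, $F$ and $I$ from Section 6.2. Replace the real coordinate $z$ by $z=Re^{it}\in\mathbb C\setminus\{0\}$, with noiseless drift

$$[1-R+i((\sin t)_++F(y))]\,z.$$

The $C^1$ function $w=\cos t+R-\log R+2I(y)$ is nonnegative and has compact sublevel sets, and

$$\langle\nabla w,h\rangle=-(\sin t)_+^2-(R-1)^2-(2+\sin t)F(y).$$

So (A1)(i)–(iii) hold with $M_0=3$ and $\mathscr L=\{R=1,\ y=0,\ \sin t\le0\}$. Take $\mathscr K_0=\{(1,0)\}$.

By Corollary 8, some run never ends. In that run the increments of $\arg z_n$ tend to zero and are eventually at least $\gamma_nF(y_{n-1})/2$. By (15), the argument tends to infinity. Hence there is a limit point with $t=\pi/2$, which is not in $\mathscr L$.

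For $\beta=0$, construct $\omega$ as in Section 6.2 with $m=1$, so that (14) holds. Use the $y$-drift $-\operatorname{sgn}(y)\omega(|y|)/2$ and $F(y)=\omega(|y|)^2/2$. Then $|y_n-y_{n-1}|\ge\gamma_n/2$, so

$$\gamma_nF(y_{n-1})+\gamma_{n+1}F(y_n)\ge\gamma_{n+1}F(\gamma_{n+1}/4).$$

Concavity of $\omega$ and (14) give (15). The rest of the argument is unchanged. ∎

## 7. Drift conditions

Condition (DRI) of [1, Section 6] asks for irreducible aperiodic kernels with drift and minorization bounds that are uniform on compact sets. It also asks that $H(\theta,\cdot)$ and $P_\theta$ be Hölder in $\theta$, in weighted norms, with an exponent that we call $\beta_0$. By [1, Proposition 8], it implies (A2), (A3) and local Hölder continuity of $h$, with any exponent below $\beta_0$. So the regularity of $h$ used above needs no separate verification.

**Corollary 13.** *Let $\beta_0\in(0,1]$, $\gamma_k=ck^{-a}$ with $0<a\le1$, and $\varepsilon_k=1/\log(k+1)$. Consider all systems satisfying (DRI) with exponent $\beta_0$, $\sup_{\mathsf K}W<\infty$, and (A1′)(ii) with a locally Lipschitz $w$. The conclusions of Theorems 6 and 7 hold for all of them if and only if*

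$$a>\frac{1+\beta_0}{1+2\beta_0}.$$

*Proof.* If the inequality holds, take $s=1$ and $\alpha=\beta<\beta_0$ close enough to $\beta_0$ that $ar>1$. Since $a>1/2$ and $p\ge2$, (A4′) holds. Otherwise, use the example of Section 6.2 with $\beta=\beta_0$. Its noise is bounded, independent and identically distributed, so it satisfies (DRI). ∎
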